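# The Increments of a Standard Max-Stable Process Are Gamma Scale Mixtures and Determine Its $D$-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aulbach, Falk, Hofmann and Zott (2015) computed the distribution function of one increment of a max-stable process with standard negative exponential margins. We ask which distributions the increments of such a process can have, and how much of the process they retain. Any $m$ increments are jointly distributed as a gamma variable with shape $m$ times an independent random vector. The shape cannot be lowered in general. Among linear maps of rank $m$ of finitely many values, only those built from $m$ weighted increments have this property for every such process. For one increment, the representation gives a bijection between the bivariate $D$-norms and the distributions on $[-1,1]$ with mean zero. The increment process determines the functional $D$-norm. As an application we obtain a necessary and sufficient condition for differentiability in distribution and identify all possible derivatives.

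## 1. Introduction

A *standard max-stable process* (SMSP) is a max-stable process $\boldsymbol\eta=(\eta_t)_{t\in[0,1]}$ with continuous paths and margins $P(\eta_t\le x)=e^x$, $x\le0$. Let $E[0,1]$ be the space of bounded functions on $[0,1]$ with finitely many discontinuities. By Giné et al. (1990) and Aulbach et al. (2013),

$$P(\boldsymbol\eta\le f)=\exp(-\|f\|_D),\qquad \|f\|_D=E\Big(\sup_{t\in[0,1]}|f(t)|Z_t\Big),$$

for all nonpositive $f\in E[0,1]$. The *generator* $\boldsymbol Z$ of the *$D$-norm* $\|\cdot\|_D$ is a continuous nonnegative process with $E(Z_t)=1$ and $E(\sup_tZ_t)<\infty$, and each such process belongs to some SMSP. Standard max-stable vectors and $D$-norms on $\mathbb R^d$ are defined in the same way. Linear interpolation of the generator embeds every such vector in an SMSP.

Aulbach et al. (2015, Lemma 4.3) expressed the distribution function of an increment $\eta_s-\eta_t$ as an integral, as a step towards derivatives in distribution. Here we study the increments themselves. Which distributions can they have? Can the $D$-norm be recovered from them?

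Let $\Gamma_\alpha$ denote a gamma variable with shape $\alpha>0$ and rate one. We write $\boldsymbol Y\in\mathcal G_\alpha$ if $\boldsymbol Y=_D\Gamma_\alpha\boldsymbol W$ for a random vector $\boldsymbol W$ independent of $\Gamma_\alpha$. These classes increase with $\alpha$, so a smaller shape is a stronger statement.

The closest earlier result that we know is the stochastic representation of Archimax copulas by Charpentier et al. (2014). It implies that a standard max-stable vector in $\mathbb R^d$ belongs to $\mathcal G_d$. See Ghoudi et al. (1998) for the bivariate radial decomposition, and Mai and Wang (2021) for the logistic case. Since $m$ linearly independent increments involve between $m+1$ and $2m$ points, this gives a shape between $m+1$ and $2m$.

In Section 2 we prove that the shape $m$ always suffices and is optimal. The last unit matters: every distribution on $\mathbb R^m$ in $\mathcal G_m$ is star unimodal about the origin, which is false for $\mathcal G_{m+1}$. We also determine all linear maps for which the shape can always be reduced to the rank.

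In Section 3 we recover the functional $D$-norm from the increment process. We also show that the possible distributions of one increment are exactly those of $\Gamma_1W$ with $|W|\le1$ and $E(W)=0$, and that each arises from exactly one bivariate $D$-norm. In Section 4 we use this to replace the sufficient condition for differentiability in distribution of Aulbach et al. (2015) by a necessary and sufficient one.

Processes and random vectors are set in bold face. Inequalities, maxima $\vee$ and positive parts $x^+$ are taken componentwise. A factor $\Gamma_\alpha$ is always independent of what it multiplies, and $E(X;A)$ means $E(X1_A)$. We abbreviate *distribution function*, *random variable or vector* and *almost surely* by df, rv and a.s.

## 2. A Gamma Representation of the Increments

By a *weighted increment* we mean $b\eta_s-b'\eta_t$ with $b,b'\ge0$. In our main theorem the points need not be distinct or ordered.

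**Theorem 2.1.** *Let $\boldsymbol\eta$ be an SMSP, and let $s_i,t_i\in[0,1]$ and $b_i,b_i'\ge0$ for $1\le i\le m$. Then*

$$\big(b_i\eta_{s_i}-b_i'\eta_{t_i}\big)_{1\le i\le m}\in\mathcal G_m .$$

*If the $2m$ values are independent and all weights equal one, this vector is in no $\mathcal G_\alpha$ with $\alpha<m$.*

The case $b_i'=0$ is the known representation quoted above. For the general case we approximate by models with finitely many factors. The density of the increments is then a derivative of an integral over a polyhedral complex, and we show that all vertices of this complex contribute with the same sign. The singular parts are handled by conditioning.

A finite function on $(0,\infty)$ is *completely monotone* (cm) if it is the Laplace transform of a measure on $[0,\infty)$. Products, mixtures and pointwise limits of cm functions are cm whenever they are finite (Schilling et al. 2012, Chapter 1). We first record some standard properties of gamma mixtures.

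**Lemma 2.2.**

(i) *The distribution of $\Gamma_\alpha\boldsymbol W$ determines that of $\boldsymbol W$. A sequence $\Gamma_\alpha\boldsymbol W_n$ converges in distribution if and only if $\boldsymbol W_n$ does. In particular, $\mathcal G_\alpha$ is closed under convergence in distribution.*

(ii) *We have $\boldsymbol Y\in\mathcal G_\alpha$ if and only if $r\mapsto r^{-\alpha}E(f(\boldsymbol Y/r))$ is cm for every bounded continuous $f\ge0$. It is then cm for every bounded Borel $f\ge0$.*

*Proof.* (i) Multiplication by $\Gamma_\alpha$ preserves the mass at zero and the direction, and adds $\log\Gamma_\alpha$ to the logarithm of the length. The characteristic function $\Gamma(\alpha+it)/\Gamma(\alpha)$ of $\log\Gamma_\alpha$ has no zeros, which gives uniqueness. Tightness passes from $\Gamma_\alpha\boldsymbol W_n$ to $\boldsymbol W_n$, because $P(|\Gamma_\alpha\boldsymbol W_n|>x)\ge P(\Gamma_\alpha>1)P(|\boldsymbol W_n|>x)$. Uniqueness identifies the subsequential limits.

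(ii) Necessity follows from

$$r^{-\alpha}E\big(f(\Gamma_\alpha\boldsymbol W/r)\big)=\frac1{\Gamma(\alpha)}\int_0^\infty e^{-rs}s^{\alpha-1}E\big(f(s\boldsymbol W)\big)\,ds .$$

Conversely, the condition extends to Borel functions by bounded pointwise limits. For a Borel subset $A$ of the unit sphere put $T(r)=P(|\boldsymbol Y|>r,\ \boldsymbol Y/|\boldsymbol Y|\in A)$. Then $r^{-\alpha}T(r)$ is cm, so $T$ is smooth. The function $r^{-\alpha}(T(r)-T(r+hr))/h$ is cm for $h>0$, and hence so is its limit $-r^{1-\alpha}T'(r)$. Thus $-T'(r)=\int r^{\alpha-1}e^{-r\theta}\rho(d\theta)$ for a measure $\rho$, and integrability gives $\rho(\{0\})=0$.

Consequently $|\boldsymbol Y|$ is in $\mathcal G_\alpha$ conditionally on the direction lying in $A$. Partition the sphere into finitely many small sets, and round the direction of $\boldsymbol Y$ to one point of each set. The resulting rv is in $\mathcal G_\alpha$, since this class is closed under mixtures. Now refine the partition and use (i). $\square$

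We need the formula of Brion (1988); see also Lawrence (1991). Let $\Pi\subset\mathbb R^n$ be a simple $n$-dimensional polytope. Let $\Phi$ be an affine function, with linear part $\beta$, that is constant on no edge of $\Pi$. Then

$$\int_\Pi e^{-r\Phi(y)}\,dy=r^{-n}\sum_v e^{-r\Phi(v)}\,\frac{|\det(w_1,\dots,w_n)|}{\beta(w_1)\cdots\beta(w_n)},\qquad r>0,\tag{1}$$

where $v$ runs through the vertices and $w_1,\dots,w_n$ point from $v$ along its edges.

Let $n\ge1$, $N\ge0$ and $J=\{1,\dots,n\}\times\{+,-\}$, with elements written $i+$ and $i-$. Fix positive numbers $a_{kj},c_k,u_j$ for $1\le k\le N$ and $j\in J$, as well as $\varepsilon>0$ and $M\in\mathbb N$. For $x\in(-M,M)^n$ and $y\in\mathbb R^n$ put

$$z_{i+}=x_i+y_i,\qquad z_{i-}=y_i,\qquad L_{k0}=c_k,\qquad L_{kj}=a_{kj}z_j\quad(j\in J).$$

Define the box $Q_x=\{y:\ y_i\ge-M\text{ for all }i,\ z_j\le u_j\text{ for all }j\}$ and

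$$\Phi(x,y)=\varepsilon\sum_{i=1}^n(y_i+M)+\sum_{k=1}^N\max_{j\in J\cup\{0\}}L_{kj},\qquad I_r(x)=\int_{Q_x}e^{-r\Phi(x,y)}\,dy .$$

We call a family of numbers *generic* if it is algebraically independent over $\mathbb Q$.

**Lemma 2.3.** *Suppose that $(a,c,u)$ is generic. There is an open set $O\subset(-M,M)^n$ of full measure on which every $I_r$ is smooth, and such that*

$$r\mapsto r^{-n}(-1)^n\,\partial_1^2\cdots\partial_n^2I_r(x)$$

*is cm for each $x\in O$.*

*Proof.* Fix $x$ such that $(a,c,u,x)$ is generic. This holds for almost every $x$.

*Step 1: The vertices.* For $y\in Q_x$ let $T_k\subset J\cup\{0\}$ be the set of indices that maximize $L_{kj}$. Let $B$ be the set of defining inequalities of $Q_x$ that hold with equality. We call $(T_1,\dots,T_N,B)$ the *pattern* of $y$. It imposes

$$q=|B|+\sum_k(|T_k|-1)$$

equations on $y$. We claim that $q\le n$.

Choose $j_k\in T_k$, with $j_k=0$ if $0\in T_k$. For every other $j\in T_k$ we have $z_j>0$ and $a_{kj}=L_{kj_k}/z_j$. Each element of $B$ gives $u_j=z_j$ or $y_i=-M$. So $q$ of the generators of the field $\mathbb Q(a,c,u,x,y)$ are rational functions of the remaining ones. Its transcendence degree is at least the number of entries of $(a,c,u,x)$, which proves the claim.

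Call $v\in Q_x$ a *vertex* if its equations have rank $n$. There are then exactly $n$ of them, and they are independent. For $\kappa\in(J\cup\{0\})^N$ let $\Pi_\kappa$ be the polytope of those $y\in Q_x$ with $\kappa_k\in T_k$ for all $k$. These polytopes cover $Q_x$ and overlap in null sets, and $\Phi(x,\cdot)$ is affine on each. The constraints of $\Pi_\kappa$ that are active at a point are the equations of its pattern. Hence each nonempty $\Pi_\kappa$ is simple and $n$-dimensional, and its extreme points are the vertices that it contains.

*Step 2: The edges.* Fix a vertex $v$. The linear parts in $y$ of the functions $L_{kj}$ are $l_{k0}=0$ and $l_{k,i\pm}(w)=a_{k,i\pm}w_i$. The linearized equations at $v$ are

- $l_{kj}(w)=l_{kj'}(w)$ for $j,j'\in T_k$, which we call *group $k$*;
- $w_i=0$ for each element of $B$ that bounds the coordinate $i$.

Since $l_{kj}(w\vee w')=l_{kj}(w)\vee l_{kj}(w')$, the solution space of any subsystem is closed under $\vee$. In particular, if such a space is a line, each of its vectors is nonnegative or nonpositive.

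For $b\in B$ let $w_b\ne0$ solve all linearized equations except that of $b$, and let it point into $Q_x$. If $b$ is an upper bound, then $w_b\le0$. For $|T_k|\ge2$ and $j\in T_k$ let $w_{kj}$ be the unique solution of the equations outside group $k$ that satisfies

$$l_{kp}(w_{kj})=\rho_{kj}-1_{\{p=j\}},\qquad p\in T_k,\tag{2}$$

for some number $\rho_{kj}$. Each $w_b$ and $w_{kj}$ solves a subsystem of rank $n-1$, so it is nonnegative or nonpositive. The sum of the $w_{kj}$ over $j\in T_k$ solves the whole system. Therefore

$$\sum_{j\in T_k}w_{kj}=0,\qquad\sum_{j\in T_k}\rho_{kj}=1.\tag{3}$$

We claim that *exactly one of the vectors $w_{kj}$, $j\in T_k$, is nonnegative*. At least one is, by (3). Suppose that $w_{kj}\ge0$ and $w_{kj'}\ge0$ with $j\ne j'$. Then $\rho_{kj},\rho_{kj'}\ge1$ by (2). The vector

$$w=(w_{kj}/\rho_{kj})\vee(w_{kj'}/\rho_{kj'})$$

solves the equations outside group $k$, and $l_{kp}(w)=1$ for all $p\in T_k$. It is thus a nonzero solution of the whole system, which is impossible.

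*Step 3: The signs.* The one-sided derivative of $\Phi(x,\cdot)$ at $v$ in the direction $w$ is

$$\beta(w)=\varepsilon\sum_iw_i+\sum_k\max_{p\in T_k}l_{kp}(w).$$

It is positive for nonzero $w\ge0$ and negative for nonzero $w\le0$. On the span of the vectors $w_{kj}$, $j\in T_k$, all terms except the $k$th maximum are linear. At $w_{kj}$ that maximum equals $\rho_{kj}$. So (3) yields

$$\sum_{j\in T_k}\beta(w_{kj})=1.\tag{4}$$

The polytopes containing $v$ are the $\Pi_\kappa$ with $\kappa\in\prod_kT_k$. The edges of $\Pi_\kappa$ at $v$ have the directions $w_b$, $b\in B$, and $w_{kj}$, $j\in T_k\setminus\{\kappa_k\}$. By (3), their absolute determinant $\Delta_v>0$ does not depend on $\kappa$. Summing (1) over $\kappa$ and using (4), we obtain

$$I_r(x)=r^{-n}\sum_v\gamma_ve^{-r\theta_v},\qquad
\gamma_v=\Delta_v\prod_{b\in B}\frac1{\beta(w_b)}\prod_{k:\,|T_k|\ge2}\ \prod_{j\in T_k}\frac1{\beta(w_{kj})},\tag{5}$$

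where $\theta_v=\Phi(x,v)\ge0$. If no coordinate of $v$ equals $-M$, then by Step 2 exactly $|B|+\sum_k(|T_k|-1)=n$ factors are negative. Hence $(-1)^n\gamma_v>0$ for these vertices.

*Step 4: Differentiation.* By Fourier–Motzkin elimination, the set of those $x'$ for which a given pattern occurs is described by finitely many linear equations and inequalities over $\mathbb Q(a,c,u)$. Our $x$ lies on no hyperplane defined over this field. So the same patterns occur throughout a neighborhood of $x$. There (5) holds with constant $\gamma_v$, while $v$ and $\theta_v$ are affine functions of the argument.

If $v_i=-M$, then $z_{i+}<0$ at $v$. The variable $x_i$ then occurs neither in the equations of $v$ nor in $\theta_v$, so this term vanishes on differentiation. In the neighborhood we therefore have

$$r^{-n}(-1)^n\partial_1^2\cdots\partial_n^2I_r=\sum_v|\gamma_v|\prod_{i=1}^n(\partial_i\theta_v)^2\,e^{-r\theta_v},$$

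which is cm in $r$. Let $O$ be the union of these neighborhoods. $\square$

Under $P_r$, let $\xi_1,\dots,\xi_N$ be independent and exponential with rate $r$. Put

$$X_j=\min\Big(u_j,\frac{\xi_1}{a_{1j}},\dots,\frac{\xi_N}{a_{Nj}}\Big),\quad j\in J,\qquad Y_i=X_{i+}-X_{i-},\quad1\le i\le n.\tag{6}$$

We now allow $c_k=0$ and, if $N\ge1$, also $u_j=\infty$. Each minimum is a.s. attained by only one term. Let $\tau(j)$ be its index, with $\tau(j)=0$ for $u_j$. We call $\tau$ the *type*; it is a version of the hitting scenario of Wang and Stoev (2011).

On each type, $\boldsymbol Y$ is an affine function of $\boldsymbol\xi$. Its matrix $A_\tau$ has the rows

$$\frac{e_{\tau(i+)}}{a_{\tau(i+),i+}}-\frac{e_{\tau(i-)}}{a_{\tau(i-),i-}},\qquad1\le i\le n,$$

where $e_k$ is the $k$th unit vector and terms with index $0$ are omitted. Let $R$ be the event that $A_\tau$ has rank $n$.

**Lemma 2.4.** *Suppose that $a$ is generic. For all $c,u$ as just described and every bounded continuous $f\ge0$, the function $r\mapsto r^{-n}E_r(f(\boldsymbol Y);R,\ \boldsymbol\xi>c)$ is cm.*

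*Proof.* The expectation is continuous in $(c,u)$ by dominated convergence. We may therefore assume that $(a,c,u)$ is positive, finite and generic.

Put $\mu_r=P_r(\boldsymbol Y\in\cdot\,,\ \boldsymbol\xi>c)$. A type of rank $n$ contributes an absolutely continuous measure to $\mu_r$. Any other type contributes a measure on a proper affine subspace. So the expectation in the lemma equals $\int f\,d\mu_r^{ac}$, where $\mu_r^{ac}$ is the absolutely continuous part of $\mu_r$.

We have

$$P_r(\boldsymbol X\ge z,\ \boldsymbol\xi>c)=1_{\{z\le u\}}\exp\Big(-r\sum_k\max_{j\in J\cup\{0\}}L_{kj}\Big).$$

With $\psi(t)=\int_{-M}^te^{-r\varepsilon(s+M)}ds$, Fubini's theorem gives

$$I_r(x)=E_r\Big(\prod_{i=1}^n\psi\big(\min(X_{i+}-x_i,\,X_{i-})\big);\ \boldsymbol\xi>c\Big),\qquad x\in(-M,M)^n .$$

In the sense of distributions on $(-M,M)$, the operator $-\partial_i^2$ maps the $i$th factor to the positive measure

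$$\psi'(X_{i-})\,\delta_{Y_i}(dx_i)-\psi''(X_{i+}-x_i)\,1_{\{x_i>Y_i\}}\,dx_i .$$

Here $0\le-\psi''\le r\varepsilon$, and $\psi'\uparrow1$ as $\varepsilon\downarrow0$. Thus $\nu_{r,\varepsilon}=(-1)^n\partial_1^2\cdots\partial_n^2I_r$ is a finite positive measure on $(-M,M)^n$. As $\varepsilon\downarrow0$ it converges in total variation to the restriction of $\mu_r$. The absolutely continuous parts then converge as well.

The density of $\nu_{r,\varepsilon}^{ac}$ is the classical derivative on $O$. By Lemma 2.3, $r\mapsto r^{-n}\int f\,d\nu_{r,\varepsilon}^{ac}$ is cm. Let $\varepsilon\downarrow0$ and then $M\to\infty$. $\square$

*Proof of Theorem 2.1.* We first treat the model (6) with $n=m$, generic $a$ and all $u_j=\infty$. Under $P_r$, the vector $\boldsymbol Y$ is distributed as $\boldsymbol Y/r$ under $P_1$. By Lemma 2.2 we must show that $r^{-m}E_r(f(\boldsymbol Y))$ is cm for bounded continuous $f\ge0$.

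For a type $\tau$, let $C=C(\tau)$ be the set of those rows of $A_\tau$ that take part in some linear dependence. Let $\sigma$ be the restriction of $\tau$ to $J_C=C\times\{+,-\}$, and put $K=\sigma(J_C)$. We claim that the rows in $C$ span $\mathbb R^K=\operatorname{span}\{e_k:k\in K\}$.

Indeed, a row $i\in C$ lies in the span $V$ of the other rows in $C$. The space $V$ is cut out by linear forms over the field generated by the $a_{kj}$ with $j\ne i\pm$. The two numbers $1/a_{\sigma(i\pm),i\pm}$ are linearly independent over this field. Each of the forms therefore vanishes on both $e_{\sigma(i+)}$ and $e_{\sigma(i-)}$, so these vectors lie in $V$. This proves the claim, and in particular $|K|\le|C|$.

Fix a pair $(C,\sigma)$ arising in this way. A type $\tau$ extending $\sigma$ satisfies $C(\tau)=C$ if and only if its rows outside $C$ are independent modulo $\mathbb R^K$. Equivalently, they have full rank after the columns in $K$ are deleted.

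Now condition on $\boldsymbol\xi_K=(\xi_k)_{k\in K}$. Up to a null set, the type extends $\sigma$ if and only if $\boldsymbol\xi_K$ lies in a certain cone $S\subset(0,\infty)^K$ and

$$\xi_k>c_k:=\max_{j\in J_C}\frac{a_{kj}\,\xi_{\sigma(j)}}{a_{\sigma(j),j}},\qquad k\notin K .$$

On this event $(Y_i)_{i\in C}$ is a function of $\boldsymbol\xi_K$. The other $m-|C|$ components have the form (6), with the factors $k\notin K$ and with $u_j=\min_{k\in K}\xi_k/a_{kj}$. By the preceding paragraph, the condition $C(\tau)=C$ is the event $R$ of this smaller model. Hence

$$r^{-m}E_r\big(f(\boldsymbol Y);\,C(\tau)=C,\ \tau|_{J_C}=\sigma\big)=r^{|K|-|C|}\int_S\exp\Big(-r\sum_{k\in K}x_k\Big)H(r,x)\,dx,$$

where each $H(\cdot,x)$ is cm by Lemma 2.4. If $C$ is empty, the integration is absent and the lemma is used with $c=0$ and $u=\infty$. If $|C|=m$, then $H(r,x)$ is simply a nonnegative multiple of $\exp(-r\sum_{k\notin K}c_k)$.

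Since $|K|\le|C|$, the right side is cm. Summing over the finitely many pairs $(C,\sigma)$ gives $\boldsymbol Y\in\mathcal G_m$.

For a general SMSP and positive weights, put $X_{i+}=-b_i'\eta_{t_i}$ and $X_{i-}=-b_i\eta_{s_i}$. Then $P(\boldsymbol X\ge z)=\exp(-E(\max_jz_jV_j))$ for $z\ge0$, where $V_{i+}=Z_{t_i}/b_i'$ and $V_{i-}=Z_{s_i}/b_i$. Approximate $\boldsymbol V$ in $L^1$ by rv with finitely many values. The exponent is then a pointwise limit of functions $\sum_k\max_ja_{kj}z_j$, and a small perturbation makes the $a_{kj}$ positive and generic. Thus $\boldsymbol X$ is a limit in distribution of the models already treated, and Lemma 2.2(i) applies. Zero weights follow by a further limit.

Finally, in the independent case $\boldsymbol Y$ has a bounded density on $\mathbb R^m$. For $\alpha<m$ we get $r^{-\alpha}P(|\boldsymbol Y|\le r)\to0$ as $r\downarrow0$, which is impossible for a nonzero cm function. $\square$

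**Corollary 2.5.** *Let $\boldsymbol\eta$ be an SMSP.*

(i) *If $\boldsymbol Y$ consists of $m$ weighted increments, then $r\mapsto r^{-m}P(\boldsymbol Y\in rB)$ is cm for every Borel set $B\subset\mathbb R^m$. In particular, $P(\boldsymbol Y\in\delta B)\ge\delta^mP(\boldsymbol Y\in B)$ for $0<\delta\le1$.*

(ii) *A linear combination of values of $\boldsymbol\eta$ with $p$ positive and $q$ negative coefficients, $p+q\ge1$, belongs to $\mathcal G_{\max(p,q)}$.*

*Proof.* Part (i) follows from Lemma 2.2(ii). The combination in (ii) is a sum of $\max(p,q)$ weighted increments. $\square$

The inequality in (i) is star unimodality, or $m$-unimodality in the sense of Olshen and Savage (1970). The next result shows that Theorem 2.1 singles out the weighted increments among all linear statistics.

**Theorem 2.6.** *For an $m\times d$ matrix $A$ of rank $m$, the following are equivalent.*

(i) *$A\boldsymbol\eta\in\mathcal G_m$ for every standard max-stable rv $\boldsymbol\eta$ in $\mathbb R^d$.*

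(ii) *$A\boldsymbol\eta\in\mathcal G_m$ for the standard max-stable rv with independent components.*

(iii) *The row space of $A$ has a basis of forms $x\mapsto bx_i-b'x_j$ with $b,b'\ge0$.*

*Proof.* Theorem 2.1 shows that (iii) implies (i), and (i) contains (ii). Assume (ii). We may suppose that $k=d-m\ge1$.

Put $s(x)=\sum_ix_i$ and $\Pi_y=\{x\ge0:Ax=y\}$. The density $g(y)$ of $-A\boldsymbol\eta$ is a constant multiple of $\int_{\Pi_y}e^{-s(x)}dx$, taken with respect to $k$-dimensional volume. It is log-concave, because integrating out variables preserves log-concavity (Prékopa 1973). It is positive, and hence continuous, on the open cone $U=A((0,\infty)^d)$.

Fix $y\in U$. Lemma 2.2(ii), applied to balls shrinking to $y$, shows that $r\mapsto g(ry)$ is cm and thus log-convex. So $g(ry)$ is a multiple of $e^{-r\theta}$ for some $\theta\ge0$. Since $\Pi_{ry}=r\Pi_y$, the integral $\int_{\Pi_y}e^{-rs(x)}dx$ is a multiple of $r^{-k}e^{-r\theta}$. Inverting the Laplace transform gives

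$$\operatorname{vol}_k\{x\in\Pi_y:s(x)\le\theta+t\}=\mathrm{const}\cdot(t^+)^k,\qquad t\in\mathbb R .$$

Hence $\theta$ is the minimum of $s$ on $\Pi_y$. Let it be attained at $x^*$. The compact convex sets

$$t^{-1}\big(\{x\in\Pi_y:s(x)\le\theta+t\}-x^*\big),\qquad t>0,$$

decrease in $t$ and have the same positive volume, so they coincide. Therefore $\Pi_y-x^*$ is a cone. As $\Pi_y$ lies in the nonnegative orthant, it follows that $x\ge x^*$ for all $x\in\Pi_y$.

Let $w\in\ker A$ and $\delta>0$, and write $\mathbf 1=(1,\dots,1)$. The points $w^++\delta\mathbf 1$ and $(-w)^++\delta\mathbf 1$ lie in the same $\Pi_y$, with $y\in U$. Its least element thus satisfies $0\le x^*\le\delta\mathbf 1$ and $Ax^*=A(w^++\delta\mathbf 1)$. Letting $\delta\downarrow0$ gives $Aw^+=0$.

So $\ker A$ is a vector sublattice of $\mathbb R^d$. Such a space has a basis of nonnegative vectors with disjoint supports. It is therefore cut out by equations $bx_i=b'x_j$ with $b,b'\ge0$, which proves (iii). $\square$

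For instance, a second difference $\eta_r-2\eta_s+\eta_t$ always belongs to $\mathcal G_2$. If the three values are independent, it does not belong to $\mathcal G_1$.

## 3. Recovering the $D$-Norm from the Increments

The *ratio* $\eta_s/\eta_t$, which corresponds to the increment on the Gumbel scale, is known to determine the bivariate $D$-norm. The estimator of Capéraà et al. (1997) rests on this fact. Molchanov and Schmutz (2027) study a different identification problem, based on lower-dimensional margins. We show that the ordinary increments of an SMSP determine the whole functional $D$-norm.

For $f\in E[0,1]$, the function $y\mapsto\|(f+y)^+\|_D$ is convex and nondecreasing, with range $[0,\infty)$. Let $\varphi(f)$ be the unique $y$ at which it equals one. The functional $\varphi$ is nonincreasing and satisfies $\varphi(f+c)=\varphi(f)-c$ for constants $c$. It is therefore Lipschitz continuous in the supremum norm. It determines the $D$-norm, because $\|f\|_D\le1$ if and only if $\varphi(|f|)\ge0$.

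**Theorem 3.1.** *Let $\boldsymbol\eta$ be an SMSP. For $f\in E[0,1]$ and $r>0$,*

$$1+E\Big(\inf_{t\in[0,1]}\big(\eta_0-\eta_t-rf(t)\big)\Big)=r^2\int_0^\infty e^{-r\theta}\,\theta\,\varphi(f/\theta)\,d\theta .$$

*Consequently, two SMSP whose increment processes $(\eta_t-\eta_0)_{t\in[0,1]}$ have the same distribution are equal in distribution.*

*Proof.* Since $\boldsymbol\eta\le0$, we have for $y\in\mathbb R$

$$P\Big(\inf_t\big(-\eta_t-f(t)\big)\ge y\Big)=\exp\big(-\|(f+y)^+\|_D\big).$$

On the other hand, $\Gamma_1\varphi(f/\Gamma_1)\ge y$ if and only if $\|(f+y)^+\|_D\le\Gamma_1$. Therefore

$$\inf_t\big(-\eta_t-f(t)\big)=_D\Gamma_1\,\varphi(f/\Gamma_1).\tag{7}$$

Replace $f$ by $rf$, take expectations, use $E(\eta_0)=-1$, and substitute $\Gamma_1=r\theta$. This gives the formula. The function $\theta\mapsto\theta\varphi(f/\theta)$ is continuous and bounded by a multiple of $1+\theta$. It is thus determined by its Laplace transform, and its value at $\theta=1$ is $\varphi(f)$. $\square$

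For two points, both the inversion and the set of possible distributions can be made explicit.

**Theorem 3.2.** *Let $(\eta_s,\eta_t)$ be standard max-stable with $D$-norm $\|\cdot\|_D$ on $\mathbb R^2$. Then*

$$\eta_s-\eta_t=_D\Gamma_1W,\qquad|W|\le1,\quad E(W)=0,$$

*and the part of the unit sphere of $\|\cdot\|_D$ in the nonnegative quadrant is the curve*

$$\Big(1-E\big((w-W)^+\big),\ 1-E\big((W-w)^+\big)\Big),\qquad-1\le w\le1.\tag{8}$$

*The map from $\|\cdot\|_D$ to the distribution of $W$ is a bijection from the bivariate $D$-norms onto the distributions on $[-1,1]$ with mean zero. Under it, the pointwise order of norms corresponds to the convex order.*

*Proof.* Let $\phi(w)$ be the unique $y$ with $\|(y^+,(y+w)^+)\|_D=1$. The set of pairs $(w,y)$ for which this norm is at most one is convex, so $\phi$ is concave. Moreover, $1-\phi(w)=w^+$ for $|w|\ge1$. The right derivative of $1-\phi$ is therefore the df of an rv $W$ in $[-1,1]$, and

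$$1-\phi(w)=E\big((w-W)^+\big),\qquad w\in\mathbb R.\tag{9}$$

Taking $w=1$ shows that $E(W)=0$. The argument for (7), applied to two points, gives $\min(-\eta_s,-\eta_t-w)=_D\Gamma_1\phi(w/\Gamma_1)$. With $Y=\eta_s-\eta_t$, the left side equals $-\eta_s-(w-Y)^+$. Hence

$$E\big((w-Y)^+\big)=E\big(\Gamma_1(1-\phi(w/\Gamma_1))\big)=E\big((w-\Gamma_1W)^+\big),\qquad w\in\mathbb R,$$

and so $Y=_D\Gamma_1W$.

In the quadrant, the unit sphere consists of the points $(\phi(w),\phi(w)+w)$ with $|w|\le1$. This is (8), and injectivity follows. One norm is dominated by another exactly when its function $\phi$ is the larger one. By (9), this is the convex order.

For surjectivity, let $W$ be given and define $\phi$ by (9). The set $K=\{x\ge0:x_1\le\phi(x_2-x_1)\}$ is closed and convex. It contains $(0,0)$, $(1,0)$ and $(0,1)$, and it lies in $[0,1]^2$. Its gauge on the quadrant is therefore convex, homogeneous, and between $\max(x_1,x_2)$ and $x_1+x_2$. Every such function is the restriction of a bivariate $D$-norm (Pickands 1981; Molchanov 2008, Theorem 2.5).

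For $|w|\le1$, concavity gives $\phi(w)\ge(1-w)/2$. So the point $(y,y+w)$ is nonnegative for $y\ge\phi(w)$. It belongs to $K$ for $y=\phi(w)$ and for no larger $y$. The norm we have constructed thus has the prescribed function $\phi$. $\square$

Apart from a possible atom at zero, an increment therefore has a density that is completely monotone in $|x|$ on each half-line. Its kurtosis is $6E(W^4)/E(W^2)^2\ge6$, unless the increment vanishes a.s. Also,

$$\|(1,1)\|_D=\frac2{2-E|W|},\qquad\operatorname{Corr}(\eta_s,\eta_t)=1-E(W^2).$$

For $m\ge2$ increments we do not determine which mixing distributions occur in Theorem 2.1.

**Example 3.3.** The Marshall–Olkin norm $\lambda\|\cdot\|_\infty+(1-\lambda)\|\cdot\|_1$, $0\le\lambda\le1$, corresponds to the symmetric rv $W$ on $\{-1,0,1\}$ with $P(W=0)=\lambda/(2-\lambda)$. For the Euclidean norm we have $\phi(w)=(\sqrt{2-w^2}-w)/2$ on $[-1,1]$, and $W$ has the density $(2-w^2)^{-3/2}$ there.

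## 4. A Criterion for Differentiability in Distribution

An SMSP is *differentiable in distribution* at $t_0$ if $(\eta_{t_0+h}-\eta_{t_0})/h$ converges in distribution to a real rv as $h\to0$. Aulbach et al. (2015, Proposition 4.4) proved this under the assumption that the generator is a.s. differentiable at $t_0$. They found that the limit then has the form $\Gamma_1\zeta$. By Theorem 3.2 and Lemma 2.2, every limit has this form, whatever the generator and the normalization.

To decide when a limit exists, we use the tilted probability measure $d\tilde P=Z_{t_0}\,dP$, which also underlies their formula for $\zeta$.

**Theorem 4.1.** *Let $\boldsymbol\eta$ be an SMSP with generator $\boldsymbol Z$, let $t_0\in[0,1]$, and let $c_h\ne0$ be arbitrary numbers. As $h\to0$, the rv $(\eta_{t_0+h}-\eta_{t_0})/c_h$ converges in distribution to a real rv if and only if*

$$\frac{Z_{t_0+h}-Z_{t_0}}{c_hZ_{t_0}}$$

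*converges in distribution under $\tilde P$ to a real rv $\zeta$. The first limit is then $\Gamma_1\zeta$. For $c_h=h$, every distribution of $\zeta$ on $\mathbb R$ occurs for some SMSP.*

*Proof.* Put $s=t_0+h$ and $t=t_0$, and let $W_h$ and $\phi_h$ be as in Theorem 3.2 and its proof. By dominated convergence, $\delta_h=E|Z_s-Z_t|\to0$. We may assume that $\delta_h<1$.

For $q>-1$, the convex function $\Lambda(q)=E(\max(Z_s,(1+q)Z_t))$ has the right derivative

$$F_h(q)=\tilde P\big((Z_s-Z_t)/Z_t\le q\big).$$

The map $q\mapsto w=q/\Lambda(q)$ is an increasing bijection from $(-1,\infty)$ onto $(-1,1)$. It satisfies $\phi_h(w)=1/\Lambda(q)$, so its inverse is $q=w/\phi_h(w)$. Taking right derivatives in (9), we find

$$P\Big(\frac{W_h}{\phi_h(W_h)}\le q\Big)=P(W_h\le w)=\frac{F_h(q)}{\Lambda(q)-qF_h(q)},$$

where the quotient on the left is $\infty$ if $W_h=1$. The denominator on the right equals

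$$1+E\big(Z_s-Z_t;\ Z_s>(1+q)Z_t\big),$$

which is within $\delta_h$ of one. Both df vanish for $q<-1$ and are right-continuous. Hence the df of $W_h/\phi_h(W_h)$ differs from $F_h$ by at most $\delta_h/(1-\delta_h)$, uniformly on $\mathbb R$. This bound is unchanged when both rv are divided by $c_h$.

The function $\phi_h$ is Lipschitz with constant one, and $\phi_h(0)=1/\Lambda(0)\to1$. Also $E|W_h|=2(1-\phi_h(0))\to0$. Therefore $\phi_h(W_h)\to1$ in probability. By Slutsky's lemma, the condition of the theorem is equivalent to $W_h/c_h\to\zeta$ in distribution. Lemma 2.2(i) now gives the equivalence and the form of the limit.

Finally, let $\zeta$ be any real rv, and let $U$ be independent of it and uniform on $(0,1)$. Put $\chi(x)=\max(-1/4,\min(x,1/4))$ and $\mu_h=E(\chi(h\zeta))$, and define

$$Z_{t_0+h}=1+\chi(h\zeta)-\operatorname{sign}(\mu_h)\big(\sqrt{2|\mu_h|}-U\big)^+ .$$

This process is continuous, positive and bounded, and it has mean one. It is therefore a generator, with $Z_{t_0}=1$. Since $\mu_h\to0$, we have a.s. $Z_{t_0+h}=1+h\zeta$ for all sufficiently small $|h|$. $\square$

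The derivatives in distribution of standard max-stable processes are thus exactly the members of $\mathcal G_1$ on the real line. Our last example applies the criterion to a generator that is not differentiable.

**Example 4.2.** Let $\boldsymbol B$ be a standard Brownian motion, and put $Z_t=\exp(B_{t^2}-t^2/2)$ and $t_0=0$. Then $\tilde P=P$. By the law of the iterated logarithm, $(Z_h-1)/h$ a.s. has no limit as $h\downarrow0$. It does converge in distribution to a standard normal rv $\zeta$. The corresponding SMSP is therefore differentiable in distribution at $0$, with derivative $\Gamma_1\zeta$.
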